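# Learning a Shared Representation in Adversarial Bandits via Generation of Missing Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study bandits with $S$ users and $K$ arms whose mean rewards are linear in an unknown $r$-dimensional representation from a class $\Phi$. An oblivious adversary chooses who arrives in each round and what that user prefers in that round. The benchmark is the best arm for each user, with $J$ switches allowed. Existing guarantees either pay for all $K$ arms per user and per switch, or grow polynomially in $|\Phi|$. We prove that the two costs add: the minimax regret is $\tilde O\big(\sqrt{(r(S+J)+K\log|\Phi|)T}\big)$, with a matching lower bound over classes of a given size. For arbitrary rank-$r$ reward tables, this gives the optimal rate $\tilde\Theta(\sqrt{r(S+J)T})$ once $S+J\ge K^2$. Following Cai, Namkoong, Russo and Zhang, our algorithm generates the missing entries of the table of potential outcomes and never estimates a latent parameter. Our main technical result bounds its regret by how well totals of missing outcomes can be recovered after the fact.

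## 1 Introduction

Recommendation systems pool data across users because a few item features explain most differences in taste. If $r$ such features were known, each user would pose an $r$-dimensional bandit problem, and regret would be $\tilde O(\sqrt{rST})$. Treating users separately costs $\sqrt{KST}$. Lee et al. (2023) asked whether, when the features are unknown, the product $SK$ can be replaced by $\mathrm{poly}(r)(S+K)$. Jedra et al. (2024) restated this as an open problem.

Work on this question assumes that each user has fixed preferences, which can be estimated and then exploited. We study its nonstochastic form, in which the representation is the only thing that persists.

> When preferences can change arbitrarily from round to round, must every user pay for all $K$ arms, or can the cost of an unknown representation be paid once?

The usual tools for adversarial bandits multiply the two costs. Exp4 pays $K$ for each bit needed to describe the benchmark, and there is at least one bit per user. Running one linear bandit algorithm per representation and combining them costs a polynomial in $|\Phi|$.

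**Our approach.** Cai et al. (2024) locate a learner's uncertainty in the unobserved entries of a table of potential outcomes. Their learner completes the table by autoregressive generation and acts on the best arm of the completed table. The table may have any joint distribution, so their construction also applies to an adversary's mixed strategy. We hold generated arms fixed over windows of many lengths and otherwise act greedily on next-outcome predictions. We bound the regret for every prior and then pass to the worst case by the minimax theorem.

**Outline.** Section 2 explains the ideas and lists our contributions. Sections 3 and 4 give the problem, the algorithm and its guarantees. Section 5 presents the two parts of the analysis and the lower bounds. Section 6 discusses related work. Appendix A contains the full proofs.

## 2 Key ideas: Window totals as missing data

### 2.1 Why single outcomes are not enough

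**Example 1.** All arms have mean $1/2$, except for one unknown arm of mean $1/2\pm\epsilon$. Its sign is drawn independently for each user. One outcome of this arm from each user is a sequence of fair coins, so it cannot identify the arm. On the order of $\epsilon^{-2}$ outcomes from a single user distinguish the arm from a fair coin.

The shared structure appears only in the joint distribution of outcomes. Thompson sampling draws a new arm every round, which spreads each user's visits thinly. The learner needs to stay with an arm for a while.

### 2.2 Recovering totals instead of parameters

When preferences change every round, a user has no parameter to estimate. But the total outcome of an arm over a window of that user's visits is still well defined. It is a function of the table, most of whose entries are missing.

Each candidate representation proposes values for these totals. An arm held throughout the window measures one total directly, and so tests all candidates at once. This limits the number of windows with wrong proposals, regardless of how many users there are.

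The proposals come too late to guide play within the window, and they are biased. Our reduction shows that they suffice anyway. If totals can be recovered at every dyadic scale, the errors of Bayesian next-outcome predictions cannot accumulate along the best arm.

### 2.3 Our contributions

1. **An additive minimax rate.** We prove regret $\tilde O(\sqrt{(r(S+J)+K\log|\Phi|)T})$ and a matching lower bound. The first term is necessary even when the representation is known.

2. **Arbitrary low-rank tables.** With no incoherence, conditioning or stationarity assumption, we obtain both
$$\tilde O\Big(\sqrt{r(S+J+K^2)T}\Big)\qquad\text{and}\qquad\tilde O\Big(\sqrt{r^3\big(S+J+(rK)^{3/2}\big)T}\Big).$$
This answers the question of Lee et al. affirmatively for $S\ge K^{3/2}$, even with adversarial preferences. We do not obtain $S+K$ for smaller $S$.

3. **A separation between adversaries.** An adaptive adversary can force regret $\Omega(\sqrt{KST})$ at rank two with $|\Phi|=K$. The restriction to oblivious adversaries is therefore necessary.

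## 3 Preliminaries: Online decision-making problem

Fix $S\ge1$, $K,T\ge2$, $J\ge0$ and $1\le r\le K$. Put $\ell=2\log(4STK)$. The letter $c$ denotes a positive universal constant that may change between occurrences.

An *instance* fixes users $x_1,\dots,x_T\in[S]$ and means $\mu_t(a)\in[0,1]$. The potential outcomes $Y_t(a)\sim\mathrm{Bernoulli}(\mu_t(a))$ are independent, and the *table* is $\tau=(x_t,Y_t)_{t\le T}$. In round $t$ the learner sees $x_t$, plays $A_t\in[K]$, and observes $Y_t(A_t)$. Rewards in $[0,1]$ reduce to this case by tossing a coin whose bias is the reward.

**Assumption 1 (Shared representation).** There is a known finite class $\Phi$ of at least two maps $[S]\times[K]\to\mathbb R^r$. For some $\phi^*\in\Phi$ and some $u_1,\dots,u_T\in\mathbb R^r$,
$$|\mu_t(a)-\langle u_t,\phi^*(x_t,a)\rangle|\le 1/T\quad\text{for all }t,a.$$

**Assumption 2 (Low rank).** The $T\times K$ matrix $\mu$ has rank at most $r$.

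Under Assumption 2, choose columns of $\mu$ that form a basis of maximal volume. Cramer's rule gives
$$\mu_t(a)=\langle u_t,v_a\rangle,\qquad u_t\in[0,1]^r,\quad v_a\in[-1,1]^r. \tag{1}$$
Rounding $v_a$ to multiples of $1/(rT)$ shows that Assumption 1 then holds with $\log|\Phi|\le rK\ell$.

**Objective.** A sequence $a_{1:T}$ *switches* at $t$ if $a_t$ differs from its arm at the previous visit of user $x_t$. Let $A^*_{1:T}=A^*_{1:T}(\tau)$ maximize $\sum_tY_t(a_t)$ among sequences with at most $J$ switches, with a fixed rule for ties. The regret is
$$\mathrm{Reg}=\mathbb E\sum_{t=1}^T\big(Y_t(A_t^*)-Y_t(A_t)\big).$$
A *prior* is a finitely supported distribution over instances. It induces a law $p^*$ for $\tau$. Under a prior, the expectation also averages over the instance.

## 4 Active exploration via held posterior samples

### 4.1 Generating and holding arms

Let $L=\lfloor\log_2T\rfloor+1$, so $L\le\ell$. For each user and each *scale* $j\in\{0,\dots,L-1\}$, divide the visit numbers $1,\dots,2^L$ into consecutive blocks of length $2^j$. These blocks are the *windows*. There are at most $4ST$ of them.

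A window is *complete* if all its visits occur. We write $t\in W$ if round $t$ is one of its visits, and set $Y_W(a)=\sum_{t\in W}Y_t(a)$. Define
$$B_W(\tau)=\begin{cases}a&\text{if $W$ is complete and }A_t^*=a\text{ for all }t\in W,\\ \bot&\text{otherwise.}\end{cases}$$

The algorithm keeps a *record*. Let $\mathcal F_t$ be the record just after $x_t$ is added, and put
$$\bar y_t(a)=\mathbb E[Y_t(a)\mid\mathcal F_t],\qquad p_t(a)=\mathbb P(A_t^*=a\mid\mathcal F_t),\qquad p_t^W(a)=\mathbb P(B_W=a\mid\mathcal F_t).$$
Let $s_W$ be the first round of $W$. Arm $a$ is *live* in $W$ at round $t$ if $p^W_{t'}(a)\ge\frac12p^W_{s_W}(a)$ for all $t'\in W$ with $t'\le t$. Each window has a *slot* $(q,i)$ for every $q\in\{1,2,4,\dots,2^{L-1}\}$ and $i\in[q]$. Let $\gamma=1/(2L^2)$.

> **Algorithm 1: Thompson sampling with held samples.** In each round $t$:
>
> 1. Add $x_t$ to the record.
> 2. For each slot of each window $W$ that starts now, independently generate a table $\hat\tau\sim\mathbb P(\tau\in\cdot\mid\mathcal F_t)$. The slot holds $B_W(\hat\tau)$.
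> 3. Draw an independent selector $\iota_t$. It equals each triple $(j,q,i)$ with probability $\gamma/q$, and "greedy" with the remaining probability $1/2$.
> 4. If $\iota_t=(j,q,i)$ and slot $(q,i)$ of the current scale-$j$ window holds a live arm, play that arm. Otherwise play $\arg\max_a\bar y_t(a)$.
> 5. For each window completed in this round, every slot holding a live arm *reports*. Its arm, the rounds in which it was selected, and their outcomes enter the record.

Held arms stay out of the record until their window ends. For a complete window, define
$$\nu_W(a)=p^W_{s_W}(a)\,\mathbf 1\{a\text{ is live in the last round of }W\},$$
and set $\nu_W=0$ otherwise. For every $t\in W$,
$$\nu_W(a)\le p^W_{s_W}(a)\,\mathbf 1\{a\text{ is live at }t\}\le2p_t^W(a)\le2p_t(a). \tag{2}$$

Each held arm is drawn using its own independent random *seed*. Let $\omega$ consist of the instance, the table and all selectors.

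**Lemma 1.**

(a) Given $\mathcal F_t$, the selector $\iota_t$ and the arms held by windows containing $t$ are independent of each other and of $\tau$. An arm held by $W$ has law $p^W_{s_W}$.

(b) Condition on $\omega$ and on the seeds of all other windows completed by the last round of a complete window $W$. Then the slots of $W$ report independently, each reporting arm $a$ with probability $\nu_W(a)$.

(c) The law of $\tau$ given $\mathcal F_t$ is $p^*$ conditioned on the recorded entries.

By part (c), step 2 is the autoregressive imputation of Cai et al. (2024). The algorithm uses neither $\Phi$ nor $r$. We assume that it evaluates conditional probabilities exactly.

### 4.2 Regret bounds

**Theorem 1.** For every prior on instances satisfying Assumption 1, Algorithm 1 has
$$\mathrm{Reg}\le c\,\ell^{9/2}\sqrt{\big(r(S+J)+K\log|\Phi|\big)T}.$$
For every prior on instances satisfying Assumption 2, it has
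$$\mathrm{Reg}\le c\min\Big\{\ell^{5}\sqrt{r(S+J+K^2)T},\ \ \ell^{7}\sqrt{r^3\big(S+J+(rK)^{3/2}\big)T}\Big\}.$$

*Proof.* Substitute Proposition 2 into Proposition 1 below. For the first term of the minimum, use $\log|\Phi|\le rK\ell$. ∎

**Corollary 1 (Worst-case regret).** Under either assumption, a single randomized policy satisfies the corresponding bound on every instance.

*Proof.* There are finitely many deterministic policies, and regret is bounded. By the minimax theorem for games with one finite side, the optimal worst-case regret equals the supremum of the optimal Bayesian regret over finitely supported priors. Theorem 1 bounds this supremum. ∎

## 5 From recovering missing totals to low regret

### 5.1 Theory Part I: Regret is controlled by retrospective accuracy

Let $\mathcal F_{T+1}$ be the final record, and let $\mathcal F_\infty$ also contain $\tau$. For a complete window, let $e_W$ be one plus its last round. Otherwise let $e_W=T+1$. If the window never starts, let $s_W=T+1$. Both $s_W$ and $e_W$ are stopping times.

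**Definition 1.** The record is *$(\alpha,\beta)$-decodable* if the following holds for every scale and every $z>0$. For each complete window $W$ of that scale, there are $\mathcal F_{e_W}$-measurable estimates $\hat m_W(a)$ and an abstention set $C_W\subseteq[K]$ such that
$$\mathbb E\sum_W\nu_W(C_W)\le\frac{\alpha T}{z^2},\qquad \mathbb E\,\#\big\{W:\ |\hat m_W(a)-Y_W(a)|>z\text{ for some }a\notin C_W\big\}\le\beta .$$

These estimates appear only in the analysis.

**Proposition 1.** For any law of $\tau$, if the record is $(\alpha,\beta)$-decodable with $\alpha\ge1$, then
$$\mathrm{Reg}\le c\,\ell^2\sqrt{\alpha\big(\ell^2(S+J)+\beta\big)T}.$$

The proof is in Appendix A.2. By (2), exploration costs no more in predicted reward than following the benchmark would. What remains is the sum of prediction errors along the benchmark. We write that sum as products of two factors: the error in a recovered total, and a later change in the posterior of the benchmark. The benchmark's entropy limits the total change.

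### 5.2 Theory Part II: A shared representation makes totals recoverable

**Proposition 2.** The record is $(\alpha,\beta)$-decodable with

(a) $\alpha=c\,r\ell^3$ and $\beta=7K\log|\Phi|/r$ under Assumption 1;

(b) $\alpha=c\,r^3\ell^6$ and $\beta=c\,\ell^4(rK)^{3/2}$ under Assumption 2.

Part (a), proved in Appendix A.3, lets the representations vote and uses held arms to eliminate them. Part (b), proved in Appendix A.4, adds a second stage. It shows that the large errors of the vote mostly lie in small sets with short descriptions, and learns to abstain on these sets.

### 5.3 The tightness of our regret bound and the price of adaptivity

**Proposition 3.** Let $2\le r\le K$ and $K\le N\le K^S$. For some class with $|\Phi|\le N$, every policy has worst-case regret at least
$$c\min\Big\{T,\ \sqrt{\big(r(S+J)+K\log N/\log K\big)T}\Big\}.$$
Under Assumption 2, every policy has worst-case regret at least $c\min\{T,\sqrt{(r(S+J)+K)T}\}$.

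Together with Corollary 1, this determines the minimax rate over classes of size $N$ up to logarithmic factors. It also determines the rate for rank-$r$ tables when $S+J\ge K^2$.

**Proposition 4.** Let $r=2$, $J=0$ and $T\ge SK$. There is a class with $|\Phi|=K$ for which an adversary who chooses $u_t$ using past actions and rewards forces regret $c\sqrt{KST}$.

Both propositions are proved in Appendix A.5.

## 6 Related work

**Missing data and Bayesian duality.** The table of potential outcomes, its autoregressive completion, and probability matching on a hindsight benchmark come from Cai et al. (2024). Zhang et al. (2025) extend them to policy classes. Their bound has order $\sqrt{KHT}$, where $H$ is the entropy of the benchmark, so it is multiplicative in our setting. Charging regret to entropy is due to Russo and Van Roy (2016). We derive adversarial guarantees from Bayesian ones as in Bubeck et al. (2015).

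**Low-rank bandits with fixed preferences.** For i.i.d. users, Lee et al. (2023) obtain $\tilde O(\sqrt{r^3(S+K)T})$ when the reward matrix has $r$ distinct rows, a case sharpened by Lu and Zhang (2026). For general rank $r$, their bound grows as $T^{(3r+1)/(3r+2)}$. Jedra et al. (2024) obtain $\tilde O(r^{5/4}(S+K)^{3/4}\sqrt T)$ for incoherent, well-conditioned matrices with $S\asymp K$. At fixed rank, our $\tilde O((S^{1/2}+K^{3/4})\sqrt T)$ matches this without those assumptions, and is smaller when $S\gg K$. Their algorithm, unlike ours, is computationally efficient. Jain and Pal (2022) obtain $\sqrt T$ regret at rank one. Duong et al. (2026) study sequences of stochastic linear bandits that share a subspace.

**Nonstochastic rewards.** Ignoring the representation gives $\tilde O(\sqrt{K(S+J)T})$ (Auer et al., 2002). Hazan et al. (2016) study low-rank adversarial losses under full information. Agarwal et al. (2017) combine bandit algorithms at a cost polynomial in their number, and ask about logarithmic dependence. Luo et al. (2022) achieve it for switching regret in certain linear bandits. Corollary 1 achieves it for the choice of a representation. To our knowledge, no additive bound was previously known in our model.

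**Tools.** The dyadic decomposition is in the spirit of the martingale approximations of Peligrad and Utev (2005). The decoders use the linear bandit estimator of Dani et al. (2007), the truncation of Catoni (2012), and the halving and Winnow algorithms of Littlestone (1988). The short descriptions in Appendix A.4 adapt the container method of Kleitman and Winston (1982). The counting argument there follows the eluder analysis of Russo and Van Roy (2013).

## 7 Discussion

Against an oblivious adversary, the cost of an unknown representation is paid once, however preferences change. The missing-data view makes this provable because window totals remain meaningful when there is no user parameter to estimate.

Two limitations remain. First, for arbitrary tables of fixed rank, the additive term lies between $K$ and $K^{3/2}$, and we do not close this gap. Second, our results are statistical. Algorithm 1 needs exact conditional distributions, and the policy of Corollary 1 comes from solving an exponentially large game.

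## Appendix A: Theoretical results

### A.1 Proof of Lemma 1

By induction on $t$, the record $\mathcal F_t$ is a function of $x_{1:t}$, $Y_{1:t-1}$, $\iota_{1:t-1}$ and the seeds of windows completed before $t$. Which windows these are depends only on the arrivals.

The seeds of all other windows are therefore independent of $\omega$ and of the seeds already used. The selector $\iota_t$ is independent of the table, the record and all seeds. This gives (a). Since $\nu_W$ is determined before $W$ reports, it also gives (b).

Given $\tau$, the probability of a record is the indicator that it agrees with $\tau$, multiplied by probabilities of seed and selector events. Those probabilities are functions of the record alone. Bayes' rule gives (c). ∎

### A.2 Proof of Proposition 1

**Step 1: Regret is at most the prediction error along the benchmark.** Put $\xi_t(a)=Y_t(a)-\bar y_t(a)$ and $g_t(a)=\max_{a'}\bar y_t(a')-\bar y_t(a)\ge0$. Lemma 1(a) gives $\mathbb EY_t(A_t)=\mathbb E\bar y_t(A_t)$. There are $L^2$ pairs $(j,q)$, so Lemma 1(a) and (2) also give
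$$\mathbb E[g_t(A_t)\mid\mathcal F_t]\le2L^2\gamma\sum_ap_t(a)g_t(a)=\mathbb E[g_t(A_t^*)\mid\mathcal F_t].$$
Since $Y_t(A_t^*)-\bar y_t(A_t)=\xi_t(A^*_t)-g_t(A^*_t)+g_t(A_t)$,
$$\mathrm{Reg}\le\mathbb E\sum_t\xi_t(A_t^*). \tag{3}$$

**Step 2: An information budget.** Call $(U,a)$ a *piece* if $B_U=a$ and $U$ is maximal among windows with $B_U\ne\bot$. The pieces partition the rounds. The benchmark has at most $S+J$ constant runs, and each run contains at most two pieces per scale. So there are at most $2L(S+J)$ pieces.

Let $P_t(U,a)=\mathbb P((U,a)\text{ is a piece}\mid\mathcal F_t)$. Then $p_t^W(a)=\sum_{U\supseteq W}P_t(U,a)$.

Write $\mathrm{kl}(y,x)=y\log(y/x)-y+x\ge0$. For a $[0,1]$-valued martingale $P$ and stopping times $\sigma\le\sigma'$,
$$\mathbb E\,\mathrm{kl}(P_{\sigma'},P_\sigma)=\mathbb E[P_{\sigma'}\log P_{\sigma'}]-\mathbb E[P_\sigma\log P_\sigma].$$
Over successive non-overlapping intervals, these terms sum to at most $\bar P\log(1/\bar P)$, where $\bar P$ is the mean of the martingale. There are at most $n_0=4STK$ pairs $(U,a)$, and $x\log(1/x)\le x\log n_0+1/n_0$. Hence, if each pair is assigned one sequence of successive non-overlapping intervals,
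$$\sum_{U,a}\ \sum_{[\sigma,\sigma']}\mathbb E\,\mathrm{kl}\big(P_{\sigma'}(U,a),P_\sigma(U,a)\big)\le I:=\ell^2(S+J)+1. \tag{4}$$

We use this to show that, at each scale,
$$\mathbb E\sum_W\sum_a\big(p^W_{e_W}(a)-2\nu_W(a)\big)_+\le5I. \tag{5}$$
Fix $W$ and $a$, and put $x=p^W_{s_W}(a)$ and $y=p^W_{e_W}(a)$. Let $\sigma$ be the first round of $W$ in which $a$ is not live, or $e_W$ if there is none.

On $\{\sigma=e_W\}$, either $W$ is incomplete and $y=0$, or $\nu_W(a)=x$. In both cases the summand is at most $(y-2x)_+\le\mathrm{kl}(y,x)$.

On $\{\sigma<e_W\}$ the summand is $y$, whose conditional mean at time $\sigma$ is $p^W_\sigma(a)<x/2$. On this event,
$$\mathrm{kl}(p_\sigma^W(a),x)\ge x(1-\log2)/2\ge p_\sigma^W(a)/4.$$
By convexity, $\mathbb E\,\mathrm{kl}(p^W_\sigma(a),x)\le\mathbb E\,\mathrm{kl}(y,x)$.

The expected summand is thus at most $5\,\mathbb E\,\mathrm{kl}(y,x)$. The log-sum inequality gives $\mathrm{kl}(y,x)\le\sum_{U\supseteq W}\mathrm{kl}(P_{e_W}(U,a),P_{s_W}(U,a))$, so (5) follows from (4).

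**Step 3: Posterior medians are accurate at the benchmark.** Let $m_W(a)$ be a conditional median of $Y_W(a)$ given $\mathcal F_{e_W}$. Define
$$F_W(z)=\sup_{\sigma\ge e_W}\mathbb E\sum_ap^W_\sigma(a)\,\mathbf 1\{|Y_W(a)-m_W(a)|>z\},$$
where $\sigma$ ranges over stopping times, including $\infty$. The weights $p_\sigma^W$ vanish when $W$ is incomplete. With $H=5I+2\beta$, we claim that at each scale
$$\sum_WF_W(z)\le\min\{T,\,8\alpha T/z^2\}+H. \tag{6}$$

The sum is at most $T$ because at most $T$ windows of a scale are complete. For the other bound, apply Definition 1 with $z/2$. Arms in $C_W$ contribute at most $\mathbb E\,p^W_{e_W}(C_W)$. By (5), these contributions sum to at most $8\alpha T/z^2+5I$.

Let $\pi_W$ be the probability, given $\mathcal F_{e_W}$, that $\hat m_W$ errs by more than $z/2$ on some arm outside $C_W$. If $\pi_W<1/2$, then $|m_W-\hat m_W|\le z/2$ outside $C_W$. So in all cases, the conditional probability that $m_W$ errs by more than $z$ on some arm outside $C_W$ is at most $2\pi_W$. Since $\sum_ap^W_\sigma(a)\le1$, arms outside the sets $C_W$ contribute at most $2\beta$ in total. This proves (6).

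**Step 4: Limiting large errors.** Fix $b\in[1,T]$ and let $\psi(z)=\min\{z^2/b,|z|\}$. Fix an arm and omit it from the notation. Define $\hat Y_W$ recursively on complete windows. If $W$ has length one, let $\hat Y_W=m_W$. If $W$ has halves $W_1$ and $W_2$, put $y=\hat Y_{W_1}+\hat Y_{W_2}$ and let $\hat Y_W$ be the point of $[y-3b,y+3b]$ nearest to $m_W$.

Let $\varepsilon_W=Y_W-\hat Y_W$, with $\varepsilon_W=0$ for incomplete windows. Let $N_W$ count the windows $V\subseteq W$ with $|Y_V-m_V|>b$. We show by induction that
$$|\varepsilon_W|\le b+4bN_W,\qquad\text{and}\qquad\hat Y_W=m_W\ \text{ if }N_W=0 .$$
This is clear for length one. For longer windows, the hypothesis gives $|Y_W-y|\le2b+4b(N_{W_1}+N_{W_2})$.

- If $|Y_W-m_W|>b$, then $|\varepsilon_W|\le|Y_W-y|+3b\le b+4bN_W$.
- Otherwise $|\hat Y_W-m_W|=(|y-m_W|-3b)_+\le4bN_W$, which gives both claims.

It follows that $\psi(\varepsilon_W)\le\min\{|Y_W-m_W|,b\}^2/b+5bN_W$. For $V\subseteq W$ we have $p_\sigma^W\le p_\sigma^V$ and $e_V\le e_W$. Hence, for every stopping time $\sigma\ge e_W$,
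$$\mathbb E\sum_ap^W_\sigma(a)\,\psi(\varepsilon_W(a))\le R_W:=\frac1b\int_0^b2zF_W(z)\,dz+5b\sum_{V\subseteq W}F_V(b).$$
Each window lies in at most $L$ windows. Summing (6) over scales gives
$$\sum_WR_W\le L\Big(\frac{T+16\alpha T\log b}{b}+bH\Big)+5bL^2\Big(\frac{8\alpha T}{b^2}+H\Big)\le c\,\ell^2\Big(\frac{\alpha T}b+bH\Big). \tag{7}$$

**Step 5: Telescoping over scales.** Let $Z_W(a)=\sum_{t\in W}\xi_t(a)$. The right side of (3) equals $\sum_{U,a}\mathbb E[P_\infty(U,a)Z_U(a)]$.

Fix $(U,a)$ and abbreviate $P_\sigma=P_\sigma(U,a)$ and $Z_W=Z_W(a)$. Write $W^+$ for the window of which $W$ is a half. A window and its second half have the same end time. Splitting $U$ repeatedly therefore gives
$$P_\infty Z_U=(P_\infty-P_{e_U})Z_U+\sum_{\substack{W\subsetneq U\\ \text{first half}}}(P_{e_{W^+}}-P_{e_W})Z_W+\sum_{\substack{W\subseteq U\\ \text{length one}}}P_{e_W}Z_W .$$

In the last sum we may replace $P_{e_W}$ by $P_{e_W}-P_{s_W}$ without changing the expectation, because $\mathbb E[\xi_t(a)\mid\mathcal F_t]=0$. In the other terms we may likewise replace $Z_W$ by $\varepsilon_W$. Indeed, the coefficient is a martingale increment after $e_W$ that vanishes if $W$ is incomplete, and $Z_W-\varepsilon_W$ is $\mathcal F_{e_W}$-measurable on the event that $W$ is complete.

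Now apply to every term the inequality
$$(y-x)z\le b\,\mathrm{kl}(y,x)+(x+y)\psi(z),\qquad x,y\ge0.$$
It is immediate when $|z|\ge b$. Otherwise it follows from $y-x=(\sqrt y-\sqrt x)(\sqrt y+\sqrt x)$, the AM–GM inequality, and $(\sqrt y-\sqrt x)^2\le\mathrm{kl}(y,x)$.

Sum over $(U,a)$. The resulting terms are of three kinds.

- The kl terms form at most $L+1$ families of successive non-overlapping intervals. By (4), they contribute at most $b(L+1)I$.
- The total coefficient of $\psi(\varepsilon_W(a))$ is at most $p^W_{e_W}(a)+p^W_{e_{W^+}}(a)+p^W_\infty(a)$, with the middle term absent at the top scale. These terms contribute at most $3\sum_WR_W$.
- The remaining terms have length one and $\psi(Z_W)\le1/b$. They contribute at most $2T/b$.

With (7), this gives $\mathrm{Reg}\le c\,\ell^2(\alpha T/b+bH)$. Take $b=\sqrt{\alpha T/H}$. If this value lies outside $[1,T]$, then $\sqrt{\alpha TH}\ge T$ and the proposition is trivial. ∎

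### A.3 Proof of Proposition 2(a)

Fix a scale $j$ and $\epsilon>0$. Put $w=2^j$ and
$$\rho=\frac{2r\ell w}{\gamma\epsilon^2}.$$
If $\epsilon\ge w$, the estimate $0$ is always within $\epsilon$, with no abstention. If $\rho\ge1$, abstaining on every arm has mass at most $\rho$ per window. So assume $\epsilon<w$ and $\rho<1$, which gives $\epsilon^2\ge\ell w\ge1$. Let $q$ be the power of two with
$$r/\rho\le q<2r/\rho=\gamma\epsilon^2/(\ell w).$$
Then $1<q<w$. Below, $W$ ranges over complete windows of scale $j$, and $\mu_W=\sum_{t\in W}\mu_t$.

**Direct measurements.** For every arm $a$ and $i\in[q]$, define
$$\tilde Y_{W,i}(a)=\frac q\gamma\sum_{t\in W}\mathbf 1\{\iota_t=(j,q,i)\}\,Y_t(a).$$
The record determines this value whenever slot $(q,i)$ reports $a$. Let $\mathcal E$ be the event that, for all $W$, $i$ and $a$,
$$|Y_W(a)-\mu_W(a)|\le\epsilon,\qquad|\tilde Y_{W,i}(a)-Y_W(a)|\le2\epsilon. \tag{8}$$
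This event depends only on $\omega$. Each inequality fails with probability at most $2e^{-\ell}$. The first follows from Hoeffding's inequality. The second follows from Bernstein's inequality given $\tau$: the variance is at most $qw/\gamma\le\epsilon^2/\ell$, and each summand is at most $q/\gamma\le\epsilon/\ell$.

**Estimates from a representation.** For $\phi\in\Phi$, put
$$\Sigma_t=\sum_ap_t(a)\phi(x_t,a)\phi(x_t,a)^\top,\qquad k_t(a,a')=\phi(x_t,a)^\top\Sigma_t^+\phi(x_t,a').$$
Let $h_t(a)=k_t(a,a)$ if $p_t(a)>0$, and $h_t(a)=\infty$ otherwise. Say that $\phi$ *votes* on $a$ in $W$ if $\sum_{t\in W}h_t(a)\le\gamma\epsilon^2/\ell$. The mean of $h_t$ under $p_t$ is at most $r$. By (2) and Markov's inequality, every $\phi$ satisfies
$$\nu_W(\{a:\phi\text{ does not vote on }a\})\le\rho. \tag{9}$$

When $\iota_t=(0,1,1)$, the algorithm plays an arm drawn from $p_t$ and records the outcome at once. Define
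$$X_t(a)=\gamma^{-1}\mathbf 1\{\iota_t=(0,1,1)\}\,k_t(a,A_t)\,Y_t(A_t).$$
Let $\lambda=\ell/\epsilon$ and $\chi(y)=\operatorname{sgn}(y)\log(1+|y|+y^2/2)$. The estimate $m_W^\phi(a)$ is $\lambda^{-1}\sum_{t\in W}\chi(\lambda X_t(a))$, clipped to $[0,w]$.

Take $\phi=\phi^*$. Let $\mathbb E_t$ condition on the instance, the earlier outcomes and selectors, and the seeds of windows completed before $t$. When $p_t(a)>0$, we have $\sum_{a'}p_t(a')k_t(a,a')^2=h_t(a)$, so
$$|\mathbb E_tX_t(a)-\mu_t(a)|\le\big(1+\sqrt{h_t(a)}\big)/T,\qquad\mathbb E_tX_t(a)^2\le h_t(a)/\gamma .$$
The inequalities $e^{\pm\chi(y)}\le1\pm y+y^2/2$ give two exponential supermartingales. By Markov's inequality, with probability at least $1-2e^{-\ell}$,
$$\Big|\sum_{t\in W}\big(\lambda^{-1}\chi(\lambda X_t(a))-\mathbb E_tX_t(a)\big)\Big|\le\epsilon+\frac\lambda2\sum_{t\in W}\mathbb E_tX_t(a)^2. \tag{10}$$
If $\phi^*$ votes on $a$, the right side is at most $3\epsilon/2$, and the accumulated bias is at most $1+\epsilon/2\le3\epsilon/2$. With (8), this gives
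$$|m^{\phi^*}_W(a)-Y_W(a)|\le4\epsilon,\qquad|m_W^{\phi^*}(a)-\tilde Y_{W,i}(a)|\le6\epsilon. \tag{11}$$
The probability that (8) or (10) fails anywhere is at most $(T/w)K(2q+4)e^{-\ell}\le1/T$.

**Voting and elimination.** A *step* is a pair $(W,i)$ with $i\in[q]$. Order the steps by the completion time of $W$ and then by $i$. There are at most $T$ steps. Maintain a set of surviving representations, initially $\Phi$.

At each step, abstain on $a$ if $\nu_W(a)<\rho/K$ or if fewer than half of the survivors vote on $a$. By (9), the abstention set $C$ has $\nu_W(C)\le3\rho$. For other arms, let $\hat m(a)$ be a median of the voting survivors' estimates.

Then examine the report of slot $(q,i)$. If it names an arm $a\notin C$ with $|\hat m(a)-\tilde Y_{W,i}(a)|>6\epsilon$, raise a *flag* at $a$. Delete every survivor that votes on $a$ with an estimate farther than $6\epsilon$ from $\tilde Y_{W,i}(a)$. If no survivor remains, halt, and thereafter output $0$ with no abstention.

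A flag deletes at least a quarter of the survivors, so there are at most $M:=5\log|\Phi|$ flags. By (11), the procedure does not halt when (8) and (10) hold everywhere.

Call a step *wrong* if $|\hat m(a)-Y_W(a)|>8\epsilon$ for some $a\notin C$. On $\mathcal E$ and before halting, Lemma 1(b) shows that a wrong step raises a flag with conditional probability at least $\rho/K$. The expected number of wrong steps is therefore at most $MK/\rho+1$.

For some fixed $i\in[q]$, the steps $(W,i)$ account for at most a $1/q$ share of this expectation. Use their outputs as $\hat m_W$ and $C_W$, and take $\epsilon=z/8$. The expected number of wrong windows is at most $MK/r+1\le7K\log|\Phi|/r$. The total abstention mass is at most $3\rho T/w\le768\,r\ell^3T/z^2$. ∎

### A.4 Proof of Proposition 2(b)

**Lemma 2.** There is a positive integer $d\le c\,r\ell$ with the following property. Let $\eta\ge1$, $y_i\in[-T,T]^{r+1}$ and $v_i\in[-2,2]^{r+1}$. Suppose $|\langle y_i,v_i\rangle|>\sqrt d\,\eta$ for all $i$, and $|\langle y_{i'},v_i\rangle|\le\eta$ whenever $i'<i$. Then the sequence has fewer than $d$ terms.

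*Proof.* Let $\Lambda_i=\frac1{4(r+1)}\mathrm{Id}+\sum_{i'<i}y_{i'}y_{i'}^\top$. For $i\le d$ we have $v_i^\top\Lambda_iv_i\le d\eta^2$. Cauchy–Schwarz gives $y_i^\top\Lambda_i^{-1}y_i>1$, so each term at least doubles the determinant. A sequence of $d$ terms would imply $2^d\le(1+4(r+1)dT^2)^{r+1}$. This is false when $d$ is a large enough constant multiple of $r\ell$. ∎

**Setup.** Run the procedure of Appendix A.3 with the rounded class from Section 3, so that $M\le5rK\ell$. The two trivial cases are handled as before. We keep the procedure's estimates and enlarge its abstention sets.

Number the steps by $k$, and write $\nu_k$, $C_k$ and $\hat m_k$ for the quantities at step $k$. Let $\mathcal U$ be the grid of spacing $1/r$ in $[0,T]^r$, so $\log|\mathcal U|\le r\ell$. With $u_t$ and $v_a$ as in (1), let $U_k\in\mathcal U$ be the rounding of $\sum_{t\in W}u_t$ for the window of step $k$. On $\mathcal E$, the value $\langle U_k,v_a\rangle$ is within $2\epsilon$ of $Y_W(a)$ and within $4\epsilon$ of $\tilde Y_{W,i}(a)$.

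Fix $\omega\in\mathcal E$ and consider only steps before halting. All other cases contribute at most one step in expectation. For each power of two $D\le2K/\rho$, define
$$G_k=\{a\notin C_k:1/D\le\nu_k(a)<2/D\},\qquad E_k=\{a\in G_k:|\hat m_k(a)-\langle U_k,v_a\rangle|>10\epsilon\}.$$
There are at most $\ell$ values of $D$, and their sets $G_k$ cover the arms outside $C_k$. We treat each $D$ separately. A report of an arm in $E_k$ raises a flag, so
$$\mathbb E\sum_k|E_k|\le DM. \tag{12}$$
Put $n=\ell\sqrt{rK}$ and $m=\lceil2\ell\rceil$.

**Fingerprints and containers.** A *fingerprint* is a set of steps, each labelled by a vector in $\mathcal U$. The flags at arm $a$ divide the steps into *epochs* of $a$, with each flag ending an epoch. All arms together have at most $K+M$ epochs.

Given a fingerprint, consider its steps $k'<k$ that lie in the current epoch of $a$ and have $a\in G_{k'}$. Such a step, with label $u$, imposes the constraint $|\langle u,v\rangle-\hat m_{k'}(a)|\le10\epsilon$. Let $V_k(a)$ be the set of $v\in[-1,1]^r$ that violate at most $m$ of these constraints. For $u\in\mathcal U$, define
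$$\delta_{k,a}(u)=\sup_{v\in V_k(a)}|\langle u,v\rangle-\hat m_k(a)|,\qquad O_k(u)=\{a\in G_k:\delta_{k,a}(u)>30\sqrt d\,\epsilon\},$$
where an empty supremum is zero. Call $u$ *plausible* if $|O_k(u)|\le2n$.

Build the fingerprint's *container* at step $k$ greedily, starting from the empty set. While some plausible $u$ has $\delta_{k,a}(u)>30d\epsilon$ for an arm $a\in G_k$ outside the container, add $O_k(u)$ to the container.

Each such choice has a witness $v\in V_k(a)$. Every earlier choice $u'$ satisfies $\delta_{k,a}(u')\le30\sqrt d\,\epsilon$, because $a$ is still outside the container. So Lemma 2 applies to the vectors $(u,-T)$ and $(v,\hat m_k(a)/T)$, with $\eta=30\sqrt d\,\epsilon$. The container therefore has at most $2nd$ arms. For arms of $G_k$ outside it,
$$\delta_{k,a}(u)\le30d\epsilon\quad\text{for every plausible }u. \tag{13}$$

**A short fingerprint that works.** Construct a fingerprint $f^*$ sequentially. Say that step $k$ is *new* for $a\in G_k$ if
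$$|\langle U_k,v-v'\rangle|>20\sqrt d\,\epsilon\quad\text{for some }v,v'\in V_k(a).$$
Call a step *informative* if it is new for more than $n$ arms. Add each informative step to $f^*$, with label $U_k$, using an independent coin of bias $1/D$.

Fix an arm and one of its epochs. We place the steps of $f^*$ in this epoch that are new for the arm into $2m+1$ lists. The witness $v-v'$ of such a step has inner product at most $20\epsilon$ in absolute value with all but $2m$ of the earlier labels. Append the step to a list containing none of these exceptions. By Lemma 2, each list has fewer than $d$ members. Hence, always,
$$|f^*|\le n_f:=(K+M)(2m+1)d/n .$$
It follows that the expected number of informative steps is at most $Dn_f$.

Next we check that $v_a\in V_k(a)$ under $f^*$. The true vector $v_a$ violates a constraint only when a step with $a\in E_k$ joins $f^*$ and does not report $a$. At a step with $a\in E_k$, this has conditional probability at most $1/D$. A report of $a$, which ends the epoch, has conditional probability at least $1/D$. So from any starting step, the chance of $m$ violations before the epoch ends is at most $2^{-m}$. Except with probability $KT2^{-m}\le1/T$, we thus have $v_a\in V_k(a)$ for all $k$ and $a$.

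Call a step *regular* if it is not informative, $|E_k|\le n$, and $v_a\in V_k(a)$ for all $a$. At a regular step, an arm of $G_k\setminus E_k$ for which the step is not new has $\delta_{k,a}(U_k)\le10\epsilon+20\sqrt d\,\epsilon$. So $U_k$ is plausible. By (13), the container of $f^*$ includes every $a\in G_k$ with
$$|\hat m_k(a)-Y_W(a)|>32d\epsilon. \tag{14}$$
By (12) and the bounds above, the expected number of irregular steps is at most $Dn_f+DM/n+1$.

**Learning where to abstain.** Give initial weight one to every fingerprint with at most $n_f$ steps. The logarithm of their number is at most $c\,n_fr\ell$. Put $\kappa=nd/(\rho D)$.

At step $k$, also abstain on each $a\in G_k$ that lies in the containers of more than a $\kappa$ fraction of the weight. There are at most $2nd/\kappa$ such arms, so their $\nu_k$-mass is at most $4\rho$. When a flag is raised at any other arm of $G_k$, double the weights of the fingerprints whose containers include that arm. This procedure uses only the record.

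Each update multiplies the total weight by at most $1+\kappa$. So $f^*$ is doubled at most $c\,n_fr\ell+2\kappa M$ times. Its container at step $k$ depends only on its earlier steps, and is therefore determined before the report at step $k$. If a regular step has an arm of $G_k$ that satisfies (14) and on which we do not abstain, then $f^*$ is doubled with conditional probability at least $1/D$.

The expected number of steps with such an arm, regular or not, is thus at most
$$D(c\,n_fr\ell+2\kappa M)+Dn_f+\frac{DM}n+1\le c\Big(\frac{Dr^3K\ell^4}{n}+\frac{nr^2K\ell^2}\rho\Big)\le\frac{c\,r^{5/2}K^{3/2}\ell^3}{\rho}.$$

Sum over $D$, choose the best fixed slot index as in Appendix A.3, and take $\epsilon=z/(32d)$. Since $q\ge r/\rho$, the expected number of wrong windows is at most $c\,\ell^4(rK)^{3/2}$. The total abstention mass is at most $(3+4\ell)\rho T/w\le c\,r^3\ell^6T/z^2$. ∎

### A.5 Lower bounds

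**Proof of Proposition 3.** We use the following fact, established in the proof of Theorem 5.1 of Auer et al. (2002). Let $k\ge2$ and $n\ge1$. Give one uniformly random arm out of $k$ a Bernoulli mean of $1/2+\epsilon$, and give the others mean $1/2$. For a suitable $\epsilon$, every policy's expected reward over $n$ rounds is below that of the best arm by at least $c\min\{n,\sqrt{kn}\}$.

Consequently, $\min\{m,T\}$ independent copies, played in blocks of equal length, force regret $c\min\{T,\sqrt{kmT}\}$. Leftover rounds have all means equal to $1/2$. We embed these copies in two ways.

1. Split the arms into $r$ nonempty groups, and let $\phi^*(x,a)$ be the indicator vector of the group of $a$. Then $u_t$ can be any vector of group means. Give $J+1$ blocks to one user and one block to each other user. This realizes $k=r$ and $m=S+J$.

2. Let $m=\lfloor\log N/\log K\rfloor$, so $1\le m\le S$. For each $g\in[K]^m$, include the map $\phi_g(x,a)=(1,\mathbf 1\{x\le m,\ a=g_x\})$, padded with zeros. Give one block to each of the first $m$ users. This realizes $k=K$ with $|\Phi|\le N$.

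The larger of the two bounds gives the first claim. The first construction satisfies Assumption 2, as does the second with $m=1$. This gives the second claim. ∎

**Proof of Proposition 4.** Let $\Phi$ consist of the maps $\phi_i(x,a)=(1,\mathbf 1\{a=i\})$ for $i\in[K]$. Draw $i^*$ uniformly, and draw an independent uniform sign $\zeta_x$ for each user. Each user arrives $n=\lfloor T/S\rfloor\ge K$ times. Leftover rounds have all means equal to $1/2$.

Put $\epsilon=\frac14\sqrt{K/n}$. Let $\bar\zeta_t$ be the conditional mean of $\zeta_{x_t}$ given $i^*$ and the past actions and rewards. Set
$$\mu_t(i^*)=\tfrac12+\epsilon(\zeta_{x_t}-\bar\zeta_t),\qquad\mu_t(a)=\tfrac12\quad\text{for }a\ne i^* .$$

Given $i^*$ and the past, every observed reward is a fair coin. So the learner's expected reward is $T/2$, and its transcript is independent of $i^*$. In expectation it therefore plays $i^*$ on $n/K$ of each user's $n$ visits.

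Each such play moves the martingale $\bar\zeta$ of that user by $\pm2\epsilon(1-\bar\zeta^2)$, and no other play moves it. Hence $\mathbb E\bar\zeta_t^2\le4\epsilon^2n/K=1/4$.

Consider the benchmark that plays $i^*$ for users with $\zeta_x=1$ and another arm for the rest. Its expected advantage in each of the $Sn$ rounds is
$$\epsilon\,\mathbb E\big[\mathbf 1\{\zeta_{x_t}=1\}(\zeta_{x_t}-\bar\zeta_t)\big]=\frac\epsilon2\big(1-\mathbb E\bar\zeta_t^2\big)\ge\frac{3\epsilon}8 .$$
The regret is at least $3\epsilon Sn/8\ge c\sqrt{KST}$. ∎
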